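# Perfect Duals Are Not Enough: Superlinear Lower Bounds for Column Generation on Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual stabilization rests on the expectation that column generation converges quickly once it is guided by a good dual solution. Liang and Guo recently gave this expectation a precise target, the center of the dual optimal polytope. We study the extreme case in which the whole polytope, and hence its center, is known in advance. For set covering LPs with $m$ rows, unit costs and unit demands, whose columns are accessible only through exact pricing, we prove that every deterministic method still needs $\Omega(m^2/\log m)$ pricing calls in the worst case to reach an optimum. A classical method needs $O(m^2\log m)$ calls with no dual information. Perfect knowledge of the dual optima therefore improves the deterministic worst case by at most a factor $O(\log^2 m)$. The bound persists if pricing may optimize an arbitrary nonlinear objective. For randomized methods with ordinary pricing we prove the lower bound $\Omega(m^{3/2}/\log^2 m)$. Both bounds also apply to deciding membership in a 0/1 polytope given by a linear optimization oracle.

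**Keywords** Column generation · degeneracy · dual stabilization · dual optimal center · oracle complexity

## 1 Introduction

Since the work of Gilmore and Gomory [1961], column generation has been the standard way to solve linear programs with too many variables to list. Its best-known weakness is the long tail: a nearly optimal value appears early, and many more columns are needed to finish. The usual diagnosis is degeneracy. A degenerate master has many dual optima, the solver returns an arbitrary one, and pricing produces a poor column.

Liang and Guo [2026] take this diagnosis to its natural conclusion. They score a dual solution by its squared distance from the *dual optimal center*, the average of the vertices of the dual optimal polytope. Their Low-Granularity Model (LGM) adds probe variables that steer the master toward the minimum-norm dual optimum, which is the center whenever the center has equal components. They report large savings and suggest that such duals can remove the slow convergence attributed to degeneracy.

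This raises a question about the whole program. Suppose that the search for good duals has succeeded completely, so that the dual optimal polytope of the full problem is known before the first iteration. How many pricing calls remain? An optimal solution needs at most $m$ columns, where $m$ is the number of rows, so one may hope for about $m$ calls. For 0/1 columns with unit costs and exact pricing, we know of no earlier lower bound against all methods that exceeds this linear count, even without dual information.

We prove two superlinear bounds. All our instances have the same dual optimal polytope, a regular simplex whose center has equal components.

First, every deterministic method needs $\Omega(m^2/\log m)$ calls to reach an optimum on one of these instances. More generally, relative accuracy $\varepsilon$ needs $\Omega(m\log(1/\varepsilon)/\log m)$ calls when $2^{-m}\le\varepsilon\le m^{-200}$. Both statements are tight up to logarithmic factors.

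Second, every randomized method with ordinary pricing needs $\Omega(m^{3/2}/\log^2 m)$ calls to reach an optimum with constant probability. We do not close the gap between this bound and the nearly quadratic upper bound.

These are asymptotic worst-case results for methods that learn about columns only through pricing. They do not contradict the savings observed on particular applications.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present the lower bounds, Section 6 discusses tightness, and Section 7 concludes. All proofs are in Section 8.

## 2 Literature review

Two lines of work are relevant, one on dual information and one on oracle complexity.

On the side of dual information, stabilization methods restrict or penalize dual movement [Marsten et al., 1975, du Merle et al., 1999], choose interior dual optima [Rousseau et al., 2007], or smooth successive duals [Pessoa et al., 2018]. Ben Amor et al. [2006] showed experimentally that prior knowledge of dual optima can greatly reduce the number of iterations. For explicit LPs, Megiddo [1991] showed that a strongly polynomial way to recover an optimal basis from an optimal solution of only one of the two problems would give a strongly polynomial LP algorithm. Our results are unconditional statements in a similar spirit.

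On the side of oracle complexity, Nemirovski and Yudin [1983] proved that general convex minimization to high accuracy takes $\Theta(m\log(1/\varepsilon))$ queries. Their functions hide information at nested scales in real coefficients. Dadush et al. [2026] solve LPs exactly with $O(m^2\log(m/\delta))$ separation calls, where $\delta$ is a condition number. They also show that no deterministic bound in the dimension alone exists for arbitrary real data. Neither lower bound concerns 0/1 data. The lower bounds of Lan [2013] for linear optimization oracles rest on sparsity and are at most linear in the dimension.

The closest result is due to Maass and Turán [1994]: learning a halfspace on $\{0,1\}^m$ requires $\Omega(m^2)$ counterexamples. Their adversary may return any counterexample. Exact pricing must return the best column of one fixed family, so every answer also restricts all columns that have not yet been seen. We borrow nested scales and the binary encoding of large weights from these works. The new step is to keep the useful columns ranked below every answer.

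## 3 Column generation with a known dual optimal polytope

Let $J$ be a set of $m$ rows and $\mathcal P$ a nonempty family of subsets of $J$. Fix an integer penalty $2\le\theta\le m$. We use the set covering model of Liang and Guo [2026] with unit costs:

$$z(\mathcal P)=\min\Big\{\sum_{p\in\mathcal P}x_p+\theta\sum_{j\in J}u_j:\ \sum_{p\ni j}x_p+u_j\ge1\ \ \forall j\in J,\quad x,u\ge0\Big\}.$$

Its dual maximizes $\sum_j\pi_j$ subject to $0\le\pi_j\le\theta$ and $\pi(p):=\sum_{j\in p}\pi_j\le1$ for all $p\in\mathcal P$.

**Definition 1 (Pricing).** A *pricing call* submits any $\pi\in\mathbb R^m$ and receives a column of $\mathcal P$ with minimum reduced cost $1-\pi(p)$, with ties broken lexicographically. A *ranked pricing call* submits any total order on the subsets of $J$ and receives the highest member of $\mathcal P$.

A *method* chooses each call from the earlier answers, with unlimited computation. It *reaches accuracy* $\varepsilon$ when the returned columns $\mathcal R$ satisfy $z(\mathcal R)\le(1+\varepsilon)z(\mathcal P)$. It *reaches an optimum* when this holds with $\varepsilon=0$.

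Boxes, smoothing, central duals and probe variables only affect which vector is submitted, so they are all covered. Ranked pricing also covers nonlinear pricing objectives and the generation of the $r$ best columns, counted as $r$ calls.

Allowing a method to output columns it has never received would save at most $m$ calls. A solution can be reduced to $m$ columns, and a column $p$ is returned by the vector that is $1$ on $p$ and $-1$ elsewhere.

**Definition 2 (Centered instances).** Let $m=2N$ and $J=\{1,\dots,N\}\times\{\pm1\}$. Identify $a\in\{\pm1\}^N$ with the column $\{(i,a_i):1\le i\le N\}$. An instance $A\subseteq\{\pm1\}^N$ is *centered* if $0$ lies in the interior of $\operatorname{conv}A$.

With $\delta_i=(\pi_{i,+1}-\pi_{i,-1})/2$, we have

$$\pi(a)=\tfrac12\sum_j\pi_j+\delta\cdot a.\tag{1}$$

Thus pricing maximizes the linear function $\delta\cdot a$ over $A$.

**Proposition 1.** *Let $N\ge4$.*

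1. *If $0\in\operatorname{conv}A$, then $z(A)=2$. If $A$ is centered, its dual optimal polytope is*
$$\mathcal D^*=\Big\{\pi\ge0:\ \pi_{i,+1}=\pi_{i,-1}\ \forall i,\ \sum_j\pi_j=2\Big\}.$$
*Both the center and the minimum-norm point of $\mathcal D^*$ equal $(2/m)\mathbf 1$.*
2. *If $R\subseteq\{\pm1\}^N$ is nonempty and $w\cdot a\le-1$ for all $a\in R$, then $z(R)\ge2\big(1+1/(N\|w\|_\infty)\big)$.*

All centered instances share their optimal value and their dual optimal polytope. A lower bound on this class therefore holds for methods that are given both.

## 4 The lower bound for deterministic methods

### 4.1 Main result

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m$ be even and sufficiently large, and let $2^{-m}\le\varepsilon\le m^{-200}$. For every deterministic method, even one using ranked pricing, there is a centered instance with $m$ rows and $O(m^2)$ columns on which the method has not reached accuracy $\varepsilon$ after*
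$$c\,\frac{m\log(1/\varepsilon)}{\log m}$$
*calls. In particular, reaching an optimum takes $\Omega(m^2/\log m)$ calls in the worst case.*

The proof hides a hyperplane through the origin. All returned columns are *decoys* on its negative side, so Proposition 1 keeps the restricted master away from optimality. The normal of the hyperplane consists of $\Theta(\log(1/\varepsilon)/\log m)$ blocks of digits, each with $\Theta(m\log m)$ bits. An answer discloses only $O(\log m)$ bits about the current block. Until a constant fraction of that block is disclosed, no ranking can tell decoys from useful columns.

### 4.2 Two tools

For $y\in\{0,1\}^{3k}$, let $h\cdot y$ be the sum of the three $k$-bit binary numbers that make up $y$. This redundant encoding will make the instance centered.

**Lemma 1.** *If $k\ge2$ and $Z$ is an integer with $2^k\le Z\le2^{k+1}-2$, then the 0/1 solutions of $h\cdot y=Z$ affinely span the hyperplane $\{y\in\mathbb R^{3k}:h\cdot y=Z\}$.*

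The next lemma says that a fixed test can detect a small shift of an inner product for very few secret vectors.

**Lemma 2.** *Let $n$ be sufficiently large, $L=n^{20}$ and $M=n^{26}$. Let $\sigma\in\{\pm1\}$, $x\in\{0,1\}^n$ and $\rho\in\{0,\dots,L-1\}$ be independent and uniform. For every function $g$ with values in $[0,1]$, fewer than $n^{-n/10}M^n$ vectors $\xi\in\{0,\dots,M-1\}^n$ satisfy*
$$\mathbb E\,g(\sigma,x,\xi\cdot x+\rho)>\mathbb E\,g(\sigma,x,\xi\cdot x+\rho+\sigma L)+n^{-5}.$$

## 5 The lower bound for randomized methods

The instance in Theorem 1 is built in response to the calls. Against a randomized method, it must be drawn beforehand.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m$ be even and sufficiently large. For every randomized method using ordinary pricing, there is a centered instance with $m$ rows on which the method reaches an optimum within $c\,m^{3/2}/\log^2m$ calls with probability $o(1)$. The $o(1)$ term is uniform over methods.*

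Here the decoys form random layers that approach the hidden hyperplane and become sparser as they do so. Each layer hides all later ones unless the pricing direction nearly determines that layer's normal.

To prove this, we count points in the upper tail of a linear function on slices of the cube. For $\eta\in\mathbb R^N$, put

$$E(\eta)=\sum_i\eta_i\tanh\eta_i,\qquad D(\eta)=E(\eta)-\sum_i\ln\cosh\eta_i,\qquad K=\lceil\ln^4N\rceil .$$

Under the distribution on $\{\pm1\}^N$ proportional to $e^{\eta\cdot a}$, the mean of $\eta\cdot a$ is $E(\eta)$. The relative entropy of this distribution from the uniform one is $D(\eta)$.

**Lemma 3.** *There is a constant $c_0\in(0,1/20]$ such that, for large $N$ and every integer $Q$ with $N^2\le Q\le2^{c_0N}$, all but a fraction $e^{-c_0N}$ of the vectors $w\in\{Q,\dots,2Q-1\}^N$ have the following property. Whenever $\sum_iw_i\tanh\eta_i=0$, $D(\eta)\le c_0N$, $|j|\le2N$ and $j\equiv\sum_iw_i\pmod2$,*

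$$\#\{a\in\{\pm1\}^N:w\cdot a=j,\ \eta\cdot a\ge E(\eta)-2K\}\le\frac{2^Ne^{-D(\eta)+2K}}{Q},\tag{2}$$

$$\#\{a\in\{\pm1\}^N:w\cdot a=j,\ \eta\cdot a\ge E(\eta)-K\}\ge\frac{2^Ne^{-D(\eta)-K}}{N^3Q}.\tag{3}$$

The proof uses exponential tilting and Fourier inversion, as in Barvinok and Hartigan [2010].

## 6 Tightness and consequences

The following upper bound is the classical center-of-gravity method [Levin, 1965, Newman, 1965]. We include its proof for completeness.

**Proposition 2.** *On every instance of the model in Section 3, a deterministic method with no dual information reaches accuracy $\varepsilon\in(0,1)$ in $O(m\log(m/\varepsilon))$ pricing calls, and an optimum in $O(m^2\log m)$ calls.*

Thus Theorem 1 is tight within a factor $O(\log m)$ throughout its range of $\varepsilon$, and within $O(\log^2m)$ for exact optimization.

The constructions also bound the cost of the reduction from membership to optimization [Grötschel et al., 1988].

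**Corollary 1.** *Deciding whether $(\frac12,\dots,\frac12)$ lies in a nonempty 0/1 polytope in $\mathbb R^N$, given by an exact linear optimization oracle, takes $\Omega(N^2/\log N)$ calls deterministically. With randomization and success probability $2/3$, it takes $\Omega(N^{3/2}/\log^2N)$ calls. It can be done with $O(N^2\log N)$ calls.*

## 7 Conclusion

For unit-cost set covering, the deterministic worst-case number of pricing calls is $m^2$ up to logarithmic factors, whether or not the dual optimal polytope is known. Randomized methods also need superlinearly many calls. A nearly linear guarantee for the LGM, or for any other stabilization, must therefore use structure in the column family beyond the location of the dual optima. The exact randomized exponent, between $3/2$ and $2$, remains open.

## 8 Proofs of statements

### 8.1 The model

**Proof of Proposition 1.** Suppose $\sum_a\lambda_aa=0$ is a convex combination. Then $x_a=2\lambda_a$ covers each row exactly once at cost $2$. The vector $(2/m)\mathbf 1$ is dual feasible with value $2$, so $z(A)=2$.

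By (1), a dual optimum satisfies $\delta\cdot a\le0$ on $A$. For centered $A$ this forces $\delta=0$. Conversely, every point of $\mathcal D^*$ is dual feasible. Each vertex of $\mathcal D^*$ is $1$ on one pair of rows and $0$ elsewhere, so the vertices average to $(2/m)\mathbf 1$. This vector has minimum norm among all vectors with sum $2$.

For the second statement, let $\gamma=1/(N\|w\|_\infty)\le1$ and
$$\pi_{i,\pm1}=\frac{1+\gamma}{N}\Big(1\pm\frac{w_i}{\|w\|_\infty}\Big).$$
Then $0\le\pi_j\le4/N\le\theta$, and (1) gives $\pi(a)\le(1+\gamma)(1-\gamma)\le1$ on $R$. The dual value is $2(1+\gamma)$. □

### 8.2 Deterministic methods

**Proof of Lemma 1.** Let $\zeta$ be a linear functional that is constant on the solutions. On the cube, write it as $\zeta_1(\alpha)+\zeta_2(\beta)+\zeta_3(\gamma)$, where $\alpha,\beta,\gamma$ are the three encoded numbers and $\zeta_i(0)=0$.

Take $\alpha,\beta\in\{0,\dots,2^k-2\}$ with $\alpha+\beta\in\{2^k-2,2^k-1\}$. Then $\gamma=Z-\alpha-\beta-1$ lies in $[0,2^k-1]$. Comparing the solutions $(\alpha+1,\beta,\gamma)$ and $(\alpha,\beta+1,\gamma)$ gives
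$$\zeta_1(\alpha+1)-\zeta_1(\alpha)=\zeta_2(\beta+1)-\zeta_2(\beta).$$
These pairs $(\alpha,\beta)$ form a path through all values of $\alpha$ and $\beta$. Hence all increments of $\zeta_1$ and $\zeta_2$ equal one number $\lambda$. By symmetry, so do those of $\zeta_3$. Thus $\zeta=\lambda h$. □

**Proof of Lemma 2.** We use a second-moment argument in the style of the leftover hash lemma [Impagliazzo et al., 1989]. Suppose the set $\Xi$ of such vectors has density at least $n^{-n/10}$, and draw $\xi$ uniformly from $\Xi$.

For fixed $(\sigma,x)$, let $\Delta$ be the $\ell_1$ distance between the laws of $\xi\cdot x+\rho$ and $\xi\cdot x+\rho+\sigma L$. The definition of $\Xi$ gives $\mathbb E\Delta>n^{-5}$.

Both laws are supported in an interval of length less than $Q=4nM$. Write $\mathrm e(s)=e^{2\pi\mathrm is}$. By Cauchy–Schwarz and Parseval's identity modulo $Q$,
$$\mathbb E\Delta^2\le\sum_{\alpha}|\mathrm e(\alpha L)-1|^2\;|\mathbb E_\rho\mathrm e(\alpha\rho)|^2\;\mathbb E_x|\mathbb E_\xi\mathrm e(\alpha\,\xi\cdot x)|^2,$$
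where $\alpha$ ranges over $Q^{-1}\mathbb Z\cap(-\frac12,\frac12]$. We split the sum into three ranges.

*Range $|\alpha|\le1/M$.* There are at most $8n+1$ terms, each at most $(2\pi L/M)^2$. They total $O(n^{-11})$.

*Range $|\alpha|>n^{-1/2}$.* Here $|\mathbb E_\rho\mathrm e(\alpha\rho)|\le1/(2|\alpha|L)$. The terms total at most $Qn/L^2=4n^{-12}$.

*Range $1/M<|\alpha|\le n^{-1/2}$.* With $\xi'$ an independent copy of $\xi$, the last factor is at most
$$\mathbb E_{\xi,\xi'}\prod_i|\cos\pi\alpha(\xi_i-\xi_i')|.$$
Call $i$ *close* if $\alpha(\xi_i-\xi'_i)$ is within $n^{-1/4}$ of an integer. Fix $\xi'$. As $\xi_i$ ranges over $\{0,\dots,M-1\}$, this progression meets at most $|\alpha|M+2$ such intervals. Each contains at most $2n^{-1/4}/|\alpha|+1$ of its terms. So at most a fraction $9n^{-1/4}$ of the values make $i$ close.

For $\xi$ uniform in $\Xi$, at least $n/2$ indices are therefore close with probability at most
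$$n^{n/10}\,2^n(9n^{-1/4})^{n/2}=6^nn^{-n/40}.$$
Otherwise the product is at most $\cos(\pi n^{-1/4})^{n/2}\le e^{-\sqrt n}$. Since $Q$ is polynomial in $n$, this range totals $n^{-\omega(1)}$.

Hence $\mathbb E\Delta^2=O(n^{-11})$, which contradicts $\mathbb E\Delta>n^{-5}$. □

**Proof of Theorem 1.** We describe a random way of answering calls and show that some outcome is consistent with a centered instance. If the method stops or is undefined on some history, let it continue with arbitrary calls.

*Step 1: Parameters and encoding.* Put
$$k=\min\big\{\lfloor(N-1)/4\rfloor,\ \lfloor\tfrac12\log_2(1/\varepsilon)\rfloor\big\},\qquad n=N-1-3k.$$
Then $k=\Theta(\log(1/\varepsilon))$, $k\le n$ and $N\le4n+1$. Take $L,M$ from Lemma 2, and set
$$W=n^{28},\qquad T=\Big\lfloor\frac{k-2}{\log_2W}\Big\rfloor-1,\qquad q=\lfloor n/1000\rfloor.$$
Since $\varepsilon\le m^{-200}$, we have $T\ge1$ and $T=\Theta(k/\log m)$. Also $W^{T+1}\le2^{k-2}$. We answer $T$ phases of $q$ calls each. The total $Tq\le n^2$ has the order claimed.

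For an integer string $d=(d_1,\dots,d_T)$ and $b\in\{0,1\}$, define
$$Z(d,b)=5\cdot2^{k-2}+\sum_{t=1}^TW^{T+1-t}d_t+b.$$
We use only strings obtained from $[0,W)^T$ by shifting at most one digit by $\pm L$. For these, $2^k<Z(d,b)<7\cdot2^{k-2}$. By Lemma 1, we can fix for each such $Z$ an affine basis $y_1(Z),\dots,y_{3k}(Z)$ of $\{h\cdot y=Z\}$ consisting of 0/1 vectors. For $\sigma\in\{\pm1\}$, $x\in\{0,1\}^n$ and $1\le j\le3k$, let
$$\operatorname{col}(\sigma,x,d,b,j)=\sigma\,\big(1,\ 2x-\mathbf 1,\ 2y_j(Z(d,b))-\mathbf 1\big)\in\{\pm1\}^N.$$

Draw independent uniform secrets $\xi_t\in\{0,\dots,M-1\}^n$ and $\rho_t\in\{0,\dots,L-1\}$ for $t\le T$. Set $d_t(x)=\xi_t\cdot x+\rho_t\in[0,W)$. Since $Z(d(x),0)-h\cdot y$ is affine in $(x,y)$, there is $w\in\mathbb R^N$ with
$$w\cdot(1,2x-\mathbf 1,2y-\mathbf 1)=Z(d(x),0)-h\cdot y.$$
The right side has absolute value at most $3\cdot2^k$ on the cube, so $\|w\|_1\le3\cdot2^k$.

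*Step 2: Useful columns.* Draw $x^0\in\{0,1\}^n$ uniformly, and let $x^i$ be $x^0$ with bit $i$ flipped. Let $H$ be the indexed family of columns
$$\operatorname{col}(\sigma,x^i,d(x^i),b,j),\qquad\sigma=\pm1,\quad0\le i\le n,\quad b\in\{0,1\},\quad1\le j\le3k.$$
It has at most $12n(n+1)$ members.

For $i=0$, the vectors $y$ affinely span two distinct parallel hyperplanes, and hence $\mathbb R^{3k}$. The points $x^i$ affinely span $\mathbb R^n$. Therefore $H$ spans $\mathbb R^N$ linearly. Since $H=-H$, every instance containing $H$ is centered.

*Step 3: Decoys.* A *seed* for phase $t$ consists of independent uniform $\sigma,x,b,j$ and fresh independent copies $\rho'_t$ and $(\xi'_s,\rho'_s)_{s>t}$ of the corresponding secrets. Its *decoy* is $\operatorname{col}(\sigma,x,d',b,j)$, where
$$d'_s=\begin{cases}d_s(x),&s<t,\\ \xi_t\cdot x+\rho'_t+\sigma L,&s=t,\\ \xi'_s\cdot x+\rho'_s,&s>t.\end{cases}$$
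We have $\sigma(d'_t-d_t(x))\ge1$. The later digits and $b$ contribute at most $(W-1)(W+\dots+W^{T-t})+1<W^{T+1-t}$ in absolute value to $Z(d',b)-Z(d(x),0)$. So $\sigma\big(Z(d',b)-Z(d(x),0)\big)$ is a positive integer, and
$$w\cdot a\le-1\quad\text{for every decoy }a.\tag{4}$$

*Step 4: Answers.* Maintain the set $R$ of returned columns and a pool $P\supseteq R$. Initially $R$ is empty and $P=\{\pm1\}^N$. On a call in phase $t$:

1. Draw $S=n^5$ decoys from fresh seeds.
2. Among $R$ and those new decoys that lie in $P$, return the highest column and add it to $R$.
3. Delete from $P$ every point ranked above the answer.

The inclusion $R\subseteq P$ is preserved. At the end, every instance $A$ with $R\subseteq A\subseteq P$ gives exactly these answers. We show that $H\subseteq P$ at the end with positive probability.

*Step 5: Rankings rarely distinguish useful columns from decoys.* Fix a call in phase $t$. Let $\mathcal F$ consist of $\xi_1,\dots,\xi_t$, $\rho_1,\dots,\rho_{t-1}$ and the seeds of earlier calls. It determines the current pool $P$ and the submitted order $\succ$.

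Let $a^*$ be a member of $H$ with a uniformly random index. Given $\mathcal F$, the column $a^*$ and the $S$ new decoys are independent. Let $\mu_0$ be the conditional law of $a^*$ and $\mu_1$ that of a decoy. The variables $x^0$, $\rho_t$ and $(\xi_s,\rho_s)_{s>t}$ are independent of $\mathcal F$. Hence $\mu_0$ is exactly the law obtained from Step 3 by omitting the shift $\sigma L$.

Say that the call is *fair* if
$$\mu_0(U)\le\mu_1(U)+n^{-5}$$
for all $2^N$ sets $U=\{a\in P:a\succ a'\}$, where $a'\in\{\pm1\}^N$.

To bound the probability of an unfair call, fix all seeds and the secrets with index below $t$, and let only $\xi_t$ vary. The earlier phases are then fixed. Each answer in phase $t$ is either the highest old column, or is determined by the index of a new seed and the integer $\xi_t\cdot x\in[0,nM)$. This gives at most $SnM+1\le n^{33}$ possibilities per call. So $(P,\succ)$ takes at most $n^{33q}$ values.

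Fix one possible set $U$. Let $g(\sigma,x,v)$ be the probability, over the rest of a seed, that the column of Step 3 with digit $t$ replaced by $v$ lies in $U$. Put $g=0$ for values $v$ that never occur. This function does not depend on $\xi_t$, and $\mu_0(U)$ and $\mu_1(U)$ are the two expectations in Lemma 2. The call is therefore unfair with probability at most
$$n^{33q}\,2^N\,n^{-n/10}\le n^{-5}.$$

*Step 6: The useful columns survive.* Let $U$ now be the set deleted at this call. Among $S+1$ independent decoys, at most one lies in $P$ and ranks strictly above all the others that lie in $P$. Hence $\mathbb E[\mu_1(U)\mid\mathcal F]\le1/(S+1)$. With Step 5, the call deletes $a^*$ with probability at most $3n^{-5}$.

The expected number of members of $H$ ever deleted is thus at most
$$12n(n+1)\cdot n^2\cdot3n^{-5}<1.$$
Fix an outcome in which none is deleted. Then $A=R\cup H$ is centered, has $O(m^2)$ columns, and gives all $Tq$ answers. By (4) and Proposition 1,
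$$\frac{z(R)}{z(A)}\ge1+\frac{2^{-k}}{3N}\ge1+\frac{\sqrt\varepsilon}{3N}>1+\varepsilon.\qquad\square$$

### 8.3 Randomized methods

Call an index $i$ *mild* if $|\eta_i|\le1$. Each summand of $D(\eta)$ is nonnegative, and it exceeds $0.3$ when $i$ is not mild. Hence
$$D(\eta)\le N/20\quad\Longrightarrow\quad\text{at least }5N/6\text{ indices are mild.}\tag{5}$$

**Proof of Lemma 3.**

*Step 1: The condition on $w$.* We require that, for every $\alpha$ with $1/(4Q)\le|\alpha|\le\pi/2$, at least $N/3$ indices satisfy $\operatorname{dist}(\alpha w_i,\pi\mathbb Z)\ge0.02$.

For fixed $\alpha$ and uniform $w_i$, the distance is below $0.04$ with probability at most $0.6$:

- If $|\alpha|\le1/Q$, then $|\alpha|w_i\in[\frac14,2]$ and the probability is zero.
- If $1/Q<|\alpha|\le0.1$, counting terms of the progression bounds it by $(|\alpha|Q/\pi+2)(0.08+|\alpha|)/(|\alpha|Q)<0.42$.
- If $|\alpha|>0.1$, two consecutive values of $w_i$ cannot both qualify.

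By Hoeffding's inequality, at least $N/3$ indices have distance at least $0.04$, except with probability $e^{-N/120}$. Take a union bound over $O(Q)$ values of $\alpha$ spaced $1/(100Q)$ apart. Moving to the nearest such value changes $\alpha w_i$ by at most $0.02$. So the requirement fails with probability at most $e^{-c_0N}$ when $c_0$ is small.

*Step 2: The upper bound.* Let $\mu(a)$ be proportional to $e^{\eta\cdot a}$, and put $Y=\eta\cdot a-E(\eta)$. Then
$$\mu(a)=2^{-N}e^{D(\eta)+Y}.\tag{6}$$
The coordinates are independent under $\mu$, with variances $v_i=1-\tanh^2\eta_i$. Since $\mathbb E_\mu\,w\cdot a=0$,
$$\varphi(\alpha,\tau):=\mathbb E_\mu e^{\mathrm i(\alpha\,w\cdot a+\tau Y)}=\prod_i\varphi_i,\qquad\varphi_i=\mathbb E_\mu e^{\mathrm i\psi_i(a_i-\tanh\eta_i)},\qquad\psi_i=\alpha w_i+\tau\eta_i.$$
We have $|\varphi_i|^2=1-v_i\sin^2\psi_i$ and $|\varphi_i-1|\le v_i\psi_i^2/2$. Because $w\cdot a-j$ is even,
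$$\mathbb E_\mu\big[\mathbf 1_{w\cdot a=j}\,e^{\mathrm i\tau Y}\big]=\frac1\pi\int_{-\pi/2}^{\pi/2}\varphi(\alpha,\tau)e^{-\mathrm i\alpha j}\,d\alpha.\tag{7}$$

Suppose $|\tau|\le0.01$ and $|\alpha|\ge1/(4Q)$. By (5) and Step 1, at least $N/6$ indices have $v_i\ge0.4$ and $\operatorname{dist}(\psi_i,\pi\mathbb Z)\ge0.01$. So $|\varphi|\le e^{-c_1N}$ for an absolute $c_1>0$. Taking $c_0<c_1$ gives
$$|\varphi(\alpha,\tau)|\le N^{-10}/Q\tag{8}$$
in this range. Setting $\tau=0$ in (7) now yields
$$\mu(w\cdot a=j)\le1/Q.\tag{9}$$
Together with (6), this proves (2).

*Step 3: The lower bound.* Average (7) over a normal variable $\tau$ with mean zero and standard deviation $\ln^{-3}N$. The left side becomes
$$I=\mathbb E_\mu\big[\mathbf 1_{w\cdot a=j}\exp(-Y^2/(2\ln^6N))\big].$$
By (9), the values $|\tau|>\ln^{-9/4}N$ contribute at most $N^{-\omega(1)}/Q$ in absolute value. For the other values of $\tau$, (8) bounds the contribution of $|\alpha|\ge1/(4Q)$. It remains to consider $|\alpha|<1/(4Q)$ and $|\tau|\le\ln^{-9/4}N$.

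If $|\eta_i|>10\ln N$, then $v_i\psi_i^2\le4e^{-2|\eta_i|}(\frac12+|\eta_i|)^2=O(N^{-19})$. These indices together contribute a factor $1+O(N^{-18})$ to $\varphi$.

Call the other indices *active*. They satisfy $|\psi_i|\le1$. Put $V=\sum_{i\text{ active}}v_i\psi_i^2$. There are two cases.

- If $V\ge40\ln N$, then $|\varphi|\le e^{-V/4}\le N^{-10}$.
- If $V<40\ln N$, some mild index has $|\psi_i|=O(\sqrt{\ln N/N})$. This forces $|\alpha|Q\le2\ln^{-9/4}N$. Every active index then has $|\psi_i|=O(\ln^{-5/4}N)$. Since $a_i-\tanh\eta_i$ is bounded and has mean zero, $\arg\varphi_i=O(v_i|\psi_i|^3)$. The product over active indices therefore has argument $O(V\ln^{-5/4}N)=o(1)$. Also $|\alpha j|\le N/(2Q)=o(1)$.

In both cases, $\operatorname{Re}(\varphi e^{-\mathrm i\alpha j})\ge-N^{-10}$.

On the box $|\alpha|\le1/(NQ)$, $|\tau|\le1/N$, we have $V=o(1)$, so this real part is $1-o(1)$. The probability that $|\tau|\le1/N$ is $\Theta(\ln^3N/N)$. The box thus contributes at least $1/(N^2Q)$, and
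$$I\ge\frac{1}{N^2Q}-\frac{O(N^{-10})}{Q}.$$
By (9), points with $|Y|>K$ contribute at most $e^{-\ln^2N/2}/Q$ to $I$. Consequently $\mu(w\cdot a=j,\ |Y|\le K)\ge1/(N^3Q)$. Together with (6), this proves (3). □

**Proof of Theorem 2.** We construct a random instance that is centered with probability $1-o(1)$ and defeats each fixed deterministic method with probability $1-o(1)$. The theorem then follows by conditioning on the instance being centered and averaging over the method's random choices.

*Step 1: The instance.* Set
$$T=\big\lfloor\sqrt{c_0N/(10K)}\big\rfloor-1,\qquad B=10K(T+1),\qquad Q_t=2^{tB},\qquad\Lambda_t=e^{5K(T+2-t)}.$$
For $1\le t\le T+1$, we have $N^2\le Q_t\le2^{c_0N}$ and $\Lambda_t\le2^B$.

Let $w_0=\mathbf 1$ and $w_t=2^Bw_{t-1}+\xi_t$, with independent uniform $\xi_t\in\{0,\dots,2^B-1\}^N$. Then $w_t$ is uniform on $\{Q_t,\dots,2Q_t-1\}^N$. Independently, form $C_t$ by including each point of $\{\pm1\}^N$ independently with probability $r_t=\Lambda_tQ_t2^{-N}\le1$. Define
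$$A_t=\{a\in C_t:w_t\cdot a\in\{-2N,-2N+1\}\}\quad(1\le t\le T),$$
$$A_{T+1}=\{a\in C_{T+1}:|w_{T+1}\cdot a|\le2\},\qquad A=A_1\cup\dots\cup A_{T+1}.$$

For $s>t$, the entries of $w_s-(Q_s/Q_t)w_t$ are independent and uniform on $\{0,\dots,Q_s/Q_t-1\}$. Hence
$$w_{T+1}\cdot a\le-1\quad\text{for all }a\in A_1\cup\dots\cup A_T.\tag{10}$$
The slabs $G_t=\{a\in\{\pm1\}^N:|w_t\cdot a|\le2N\}$ satisfy $A_t\subseteq G_t\subseteq G_{t-1}$. Conditioning on all but one entry of $w_s$ gives, for each fixed $a$,
$$\Pr(a\in G_s\mid w_t)\le(4N+1)Q_t/Q_s.\tag{11}$$

*Step 2: Two likely events.* The following hold with probability $1-o(1)$ for all $1\le t\le T+1$.

- **(E1)** The vector $w_t$ has the property in Lemma 3.
- **(E2)** The set $C_t$ meets every set $U$ with $r_t|U|\ge N^3$ that is the intersection of a halfspace with a slice $\{a\in\{\pm1\}^N:w_t\cdot a=j\}$, $|j|\le2N$.

For (E2), halfspaces cut out at most $2^{N^2}$ subsets of the cube [Muroga, 1971]. Given $w_t$, each such $U$ is missed with probability at most $e^{-N^3}$.

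We will use the following curve. Given $\delta\in\mathbb R^N$, a positive vector $w$ and $\beta\ge0$, strict monotonicity gives a unique $\lambda=\lambda(\beta)$ such that
$$\eta=\beta\delta+\lambda w\quad\text{satisfies}\quad\sum_iw_i\tanh\eta_i=0.\tag{12}$$
The vector $\eta$ is continuous in $\beta$ and vanishes at $\beta=0$.

*Step 3: The instance is centered.* Assume (E1) and (E2). Let $w=w_{T+1}$ and $\delta\ne0$.

If $\delta$ is not parallel to $w$, then $E(\eta)\to\infty$ along (12). Choose $\beta>0$ with $E(\eta)=2K$, so that $D(\eta)\le2K$. Choose $j\in\{\pm1,\pm2\}$ of the required parity with $\lambda j\le0$. Every point of the set $U$ counted in (3) satisfies
$$\beta\,\delta\cdot a=\eta\cdot a-\lambda j\ge K>0.$$
If $\delta$ is parallel to $w$, take $\eta=0$ and choose the sign of $j$ so that $\delta\cdot a>0$ on $U$.

In both cases $r_{T+1}|U|\ge e^{2K}/N^3\ge N^3$. By (E2), some $a\in A_{T+1}$ has $\delta\cdot a>0$. As $\delta$ was arbitrary, $A$ is centered.

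*Step 4: An idealized run.* Fix a deterministic method. Perturb each pricing direction to a vector $\delta$ whose coordinates are linearly independent over $\mathbb Q$ and which induces the same order on the cube, including the lexicographic tie-breaking. The perturbation depends only on the call.

Consider $T$ phases of $\lfloor N/6\rfloor$ calls. In the *idealized run*, calls in phase $t$ are answered from $A_1\cup\dots\cup A_t$ only, with a fixed dummy answer if this set is empty.

Say that $\delta$ *reveals* $w_t$ if, for some real $\nu$, at least $5N/6$ indices satisfy $|w_{t,i}-\nu\delta_i|\le4N$. We claim that, with probability $1-o(1)$, no call in any phase $t$ reveals $w_t$.

Fix $w_{t-1}$ and $\delta$. To count the revealed vectors, choose the set of qualifying indices. Let $i_0$ maximize $|\delta_i|$ in this set, and choose $w_{t,i_0}$. Each other qualifying entry lies within $8N$ of $w_{t,i_0}\delta_i/\delta_{i_0}$. So $\delta$ reveals at most
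$$2^N\cdot2^B\cdot(17N)^N\cdot2^{BN/6}\le2^{BN/4}$$
of the $2^{BN}$ equally likely vectors $w_t$.

By (11), $\mathbb E|C_t\cap G_{t-1}|\le(4N+1)2^{2B}$. Thus $|C_t\cap G_{t-1}|<2^{3B}$, except with probability $(4N+1)2^{-B}$. Fix $w_{t-1}$ and $C_1,\dots,C_t$ satisfying this bound. These data determine the earlier phases and are independent of $\xi_t$.

Each answer in phase $t$ is either the answer from the earlier layers alone or a point of $C_t\cap G_{t-1}$. As $\xi_t$ varies, the direction at a given call therefore takes at most $(2^{3B})^{N/6}=2^{BN/2}$ values. It reveals $w_t$ with probability at most $2^{-BN/4}$. A union bound over the fewer than $N^2$ calls proves the claim.

*Step 5: Later layers stay hidden.* Consider a call in phase $t$ whose direction $\delta$ does not reveal $w=w_t$, and assume (E1) and (E2) for this $t$.

The ratios $\delta_i/w_i$ are distinct. Along (12),
$$\frac{\eta_i}{w_i}-\frac{\eta_{i'}}{w_{i'}}=\beta\Big(\frac{\delta_i}{w_i}-\frac{\delta_{i'}}{w_{i'}}\Big).$$
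So the second smallest $|\eta_i|$ tends to infinity with $\beta$, and $\liminf D(\eta)\ge(N-1)\ln2$. We can therefore choose $\beta>0$ with
$$D(\eta)=\ln\Lambda_t-2K\in(0,c_0N].$$
Then $|\lambda|\le1/(4N)$. Otherwise every mild index would satisfy $|w_i+\beta\delta_i/\lambda|\le4N$, and by (5) the direction $\delta$ would reveal $w$.

Apply (3) with $j\in\{-2N,-2N+1\}$ of the required parity. The set $U$ counted there has $r_t|U|\ge e^K/N^3\ge N^3$. By (E2), some $a\in A_t$ has $\eta\cdot a\ge E(\eta)-K$.

Let $F=\{a'\in G_t:\eta\cdot a'\ge E(\eta)-2K\}$. Every $a'\in G_t\setminus F$ satisfies
$$\beta\,\delta\cdot(a-a')=\eta\cdot(a-a')-\lambda\,w\cdot(a-a')>K-1>0.$$
All later layers lie in $G_t$. They can therefore change the answer only if they meet $F$.

By (2), $|F|\le(4N+1)2^Ne^{4K}/(\Lambda_tQ_t)$. The set $F$ and the assumptions of this step are determined by $w_t,C_1,\dots,C_t$. Given these data, (11) bounds the probability that a later layer meets $F$ by
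$$|F|\sum_{s>t}r_s(4N+1)\frac{Q_t}{Q_s}\le(4N+1)^2e^{4K}\sum_{s>t}\frac{\Lambda_s}{\Lambda_t}\le2(4N+1)^2e^{-K}.$$
Summed over all calls, this is $o(1)$.

*Step 6: Conclusion.* With probability $1-o(1)$, every idealized answer is also the answer for $A$. By induction over the calls, the true run then equals the idealized run. After
$$T\lfloor N/6\rfloor=\Omega(N^{3/2}/\log^2N)$$
calls, the returned set $R$ lies in $A_1\cup\dots\cup A_T$. By (10) and Proposition 1, $z(R)>2=z(A)$. □

### 8.4 Tightness and consequences

**Proof of Proposition 2.** Start with the body $[0,\theta]^m$ and price at its volume centroid $\bar\pi$. If the returned column $p$ has negative reduced cost, intersect the body with $\pi(p)\le1$. Otherwise $\bar\pi$ is dual feasible, and we intersect it with $\mathbf 1\cdot\pi\ge\mathbf 1\cdot\bar\pi$. Repeat with the new body.

A halfspace that does not contain the centroid in its interior contains at most a fraction $1-1/e$ of the volume [Grünbaum, 1960]. After $t$ calls, the volume is at most $\theta^m(1-1/e)^t$.

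Suppose $z(\mathcal R)>(1+\varepsilon)z(\mathcal P)$. Let $\pi^{\mathcal R}$ be a dual optimum of the restricted master and $\lambda=\varepsilon/(1+\varepsilon)$. Every point of $(1-\lambda)\pi^{\mathcal R}+\lambda[0,1/m]^m$ is feasible for the restricted dual and has value above $z(\mathcal P)$. It therefore survives all cuts, and the volume is at least $(\lambda/m)^m$. Hence $t=O(m\log(m/\varepsilon))$.

Both $z(\mathcal R)$ and $z(\mathcal P)$ are rationals with denominators at most $m!$, and $z(\mathcal P)\le m^2$. Accuracy $1/(2m^2(m!)^2)$ therefore forces equality. □

**Proof of Corollary 1.** The map $a\mapsto(a+\mathbf 1)/2$ identifies the problem with deciding whether $0\in\operatorname{conv}A$.

In the proof of Theorem 1, the instances $R\cup H$ and $R$ give the same answers. In the proof of Theorem 2, so do $A$ and $A_1\cup\dots\cup A_T$, with probability $1-o(1)$. In each pair, the first convex hull contains $0$, while the second excludes it by (4) or (10). This proves both lower bounds.

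By Proposition 1 and the separation theorem, $z(A)=2$ exactly when $0\in\operatorname{conv}A$. Proposition 2 then gives the upper bound. □
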